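# The Price of a Precise Modeller: How Far Precision–Imprecision Equivalence Goes

Claude

*Autonomous unpublished manuscript*

## Abstract

De Cooman's Precision–Imprecision Equivalence says that, for lower desirability functions, an imprecise modeller may as well assume that her subject is precise. I study the opposite move, which makes the modeller precise and the subject imprecise. More generally, I consider hierarchies of any finite order $N\ge2$ in which each agent bets on single claims about the agent below. The expressive power of such a hierarchy depends only on its highest imprecise level. With at least three states, the resulting $N+1$ classes are all different; with two states, there are only two classes. I then find the exact worst-case cost of making the top agent precise, when she must keep her certainties and take on no new commitments. For $0<t<1$, lower desirabilities of at least $1-t$ can be kept at $1-t$ if there are two states, at $\max\{0,1-(n-1)t\}$ for second-order models on $n$ states, and at no positive level in any other case.

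**Keywords.** Hierarchical uncertainty model, lower desirability, coherence, random credal set, imprecision.

## 1 Introduction

In a hierarchical uncertainty model, a *subject* has beliefs about the world, and a *modeller* has beliefs about those of the subject. Either may be precise or imprecise. De Cooman [5, 6] describes the modeller by her *lower desirability function*, which gives for each gamble her lower probability that the subject finds it almost desirable. His Precision–Imprecision Equivalence (PIE) shows that, once the modeller is allowed to be imprecise, an imprecise subject adds nothing to this model.

This settles only part of the question whether precision matters. PIE moves imprecision up, from the subject to the modeller. Can it also be moved down, so that the modeller has a single prior over credal sets? If this cannot be done exactly, what is lost? And if a third agent is uncertain about the modeller, and a fourth about the third, does the regress ever stop producing new behaviour?

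I answer these questions for hierarchies of every finite order $N\ge2$ and every possibility space $\Omega$ with at least two states. The higher agents bet on single claims about the agent below, just as the modeller does in [5].

The first main result, Theorem 11, classifies the $2^N$ ways of declaring each level precise or imprecise. Only the position of the highest imprecise level matters. If $|\Omega|\ge3$, every step upwards gives strictly more models. If $|\Omega|=2$, all imprecision can be moved down to the subject.

The second main result, Theorem 12, measures the loss. Suppose that the top agent is replaced by a precise one, who keeps all her certainties and takes on no new commitments. The levels below may be imprecise. For $0<t<1$, the best worst-case guarantee for lower desirabilities of at least $1-t$ is as follows.

| | $N=2$ | $N\ge3$ |
|---|---|---|
| two states | $1-t$ | $1-t$ |
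| $n$ states, $3\le n<\infty$ | $\max\{0,\,1-(n-1)t\}$ | $0$ |
| infinitely many states | $0$ | $0$ |

For $N=2$ and $t<1/n$, the optimum is attained by nested credal sets, the structure behind the possibilistic hierarchical models of [7, 16]. In the worst case, no other prior over credal sets does better.

The closest earlier work, apart from PIE, concerns events rather than gambles. On the gambles $I_A-1$, $A\subseteq\Omega$, a precise modeller produces a belief function, and an imprecise one can produce any coherent lower probability. So for $N=2$ the bare failure of the downward move follows from the known difference between these classes [15]. Montes, Miranda and Vicig [12] compute outer approximations by belief functions, and Devanur et al. [9] bound multiplicative approximations of set functions by coverage functions. Diaye, Koshevoy and Molchanov [10] ask to what extent the one-dimensional distributions of a support function identify a random convex set. The question here is which such distributions can be attained. Hierarchies of sets of priors have been constructed by Ahn [1]. I know of no earlier version of the classification or of the table. Techniques that I borrow are credited where they are used.

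Sections 2 and 3 set up the model, and Section 4 extends PIE to all orders. Section 5 constructs precise modellers, and Section 6 constructs the imprecise modellers that they cannot imitate. These parts are combined into the two main theorems in Section 7. Examples follow in Section 8, and Section 9 lists the limitations.

## 2 Preliminary Notions

For a non-empty set $T$, let $\mathcal L(T)$ be the space of *gambles*, the bounded real functions on $T$. Events are identified with their indicators. A *linear prevision* is a positive linear functional $P$ on $\mathcal L(T)$ with $P(1)=1$. An example is the point mass $\delta_\tau$ at $\tau\in T$. I use the following facts from Walley [15, Chapter 3].

- The linear previsions form a convex set that is compact under pointwise convergence.
- The *coherent lower previsions* on $\mathcal L(T)$ are exactly the pointwise infima, or lower envelopes, of non-empty sets of linear previsions.
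- The sets $\{X:\underline P(X)\ge0\}$, with $\underline P$ coherent, are exactly the *coherent sets of almost desirable gambles*. These are the closed convex cones that contain every non-negative gamble and no uniformly negative one.

It follows that upper probabilities are monotone and subadditive. In particular, lower probability one is preserved by supersets and finite intersections.

For a class $\mathcal G$ of functions, $\operatorname{env}\mathcal G$ is the class of pointwise infima of non-empty subsets of $\mathcal G$. Classes of functions carry the topology of pointwise convergence. I write $\operatorname{cone}S$ for the set of finite non-negative combinations of elements of $S$. In finite dimensions, finitely generated cones are closed. By Carathéodory's theorem, every non-zero element of $\operatorname{cone}S$ is a positive combination of linearly independent elements of $S$.

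Throughout, $|\Omega|\ge2$.

## 3 Lower Desirability Functions of Higher Order

A *pattern* is a word $s$ in the letters $\mathsf p$ (precise) and $\mathsf i$ (imprecise), read from the subject upwards. Its length is its *order*. The set $T_s$ of *types* with pattern $s$ is defined recursively. For the empty word it is $\Omega$. The set $T_{s\mathsf p}$ consists of the linear previsions on $\mathcal L(T_s)$, and $T_{s\mathsf i}$ of the coherent lower previsions on $\mathcal L(T_s)$.

The sets of *claims* are $Q_1=\mathcal L(\Omega)$ and $Q_{k+1}=Q_k\times[0,1]$. A type $\tau$ of order one *accepts* $X\in Q_1$ if $\tau(X)\ge0$. A type $\tau\in T_{s\mathsf p}\cup T_{s\mathsf i}$ of order $k+1\ge2$ has the *lower desirability function*
$$d_\tau(q)=\tau(\{\sigma\in T_s:\sigma\text{ accepts }q\}),\qquad q\in Q_k .$$
It accepts $(q,\alpha)\in Q_{k+1}$ if $d_\tau(q)\ge\alpha$. In words, it finds it almost desirable to bet at rate $\alpha$ that the agent below accepts $q$.

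Let $\mathcal F(s)=\{d_\tau:\tau\in T_s\}$ for patterns of order at least two. For any non-empty $s$, let $\mathcal A(s)$ be the class of indicators of the sets of claims accepted by the types in $T_s$.

The class $\mathcal F(\mathsf{ii})$ consists of the representable lower desirability functions on $\mathcal L(\Omega)$ in the sense of [5], and PIE gives $\mathcal F(\mathsf{ii})=\mathcal F(\mathsf{pi})$. Representable functions on smaller domains extend to $\mathcal L(\Omega)$ by [5, Theorem 6].

**Lemma 1.** *Let $s$ be a pattern of order $k\ge1$.*

1. *$\mathcal F(s\mathsf p)$ is the closed convex hull of $\mathcal A(s)$. A function belongs to it if and only if it agrees on each finite subset of $Q_k$ with a convex combination of elements of $\mathcal A(s)$.*
2. *$\mathcal F(s\mathsf i)=\operatorname{env}\mathcal F(s\mathsf p)$. A lower envelope of types accepts exactly the claims that all of them accept. So $\mathcal A(s\mathsf i)=\operatorname{env}\mathcal A(s\mathsf p)$, and this also holds for empty $s$.*
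3. *Let $s'$ also have order $k$. If $\mathcal A(s)\subseteq\mathcal A(s')$, then $\mathcal F(sw)\subseteq\mathcal F(s'w)$ for all non-empty words $w$. For $k\ge2$, the hypothesis is equivalent to $\mathcal F(s)\subseteq\mathcal F(s')$. Replacing a $\mathsf p$ by an $\mathsf i$ never makes $\mathcal F$ smaller.*

*Proof.* The map $P\mapsto d_P$ is affine and continuous on the compact convex set $T_{s\mathsf p}$. So $\mathcal F(s\mathsf p)$ is closed and convex, and point masses show that it includes $\mathcal A(s)$. Finitely many claims divide $T_s$ into finitely many cells. On these claims, $d_P$ is the average of the acceptance indicators of the cells, weighted by their probabilities. Finally, a function that agrees with a convex combination on every finite set lies in the closed convex hull. This proves the first statement.

The second holds because coherent lower previsions are lower envelopes, and an infimum is at least $\alpha$ exactly when all its terms are. For the third, note that $d_\tau$ and the set of claims accepted by $\tau$ determine each other. Now apply the first two statements, one letter at a time. ∎

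A finite set $R\subseteq Q_k$ *entails* $q\in Q_k$ if every type of order $k$, of any pattern, that accepts all of $R$ also accepts $q$. The *lift* of $q$ to an order $l\ge k$ is $q^*=(q,1,\dots,1)\in Q_l$. The lift $\sigma^*$ of a type $\sigma$ is obtained by taking point masses $l-k$ times.

**Lemma 2.** *The type $\sigma^*$ accepts $q^*$ if and only if $\sigma$ accepts $q$. If $R$ entails $q$, then $\{r^*:r\in R\}$ entails $q^*$.*

*Proof.* It suffices to take $l=k+1$. The first statement is immediate. If $d_\tau(r)=1$ for all $r\in R$, then the event that all of $R$ is accepted has lower probability one. It is included in the event that $q$ is accepted, so $d_\tau(q)=1$. ∎

## 4 Imprecise Modeller

Define the *rank* of a pattern as the position of its last $\mathsf i$, or zero if it has none. The next proof iterates de Cooman's argument for PIE.

**Proposition 3.** *For every pattern $s$ of order $k\ge1$, we have $\mathcal A(s)\subseteq\operatorname{env}\mathcal A(\mathsf p^k)$ and $\mathcal F(s\mathsf i)=\mathcal F(\mathsf p^k\mathsf i)$. Consequently, patterns of the same order $N\ge2$ and the same rank $h$ have the same class $\mathcal F_N^h$ of lower desirability functions, and*
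$$\mathcal F_N^0\subseteq\mathcal F_N^1\subseteq\dots\subseteq\mathcal F_N^N .$$

*Proof.* For $k=1$, the inclusion follows from Lemma 1.2. Assume it holds for $s$, and fix $P\in T_{s\mathsf p}$ and $q_0\in Q_k$. For each $\sigma\in T_s$ we can then choose $\varphi(\sigma)\in T_{\mathsf p^k}$ that accepts everything $\sigma$ accepts, and that accepts $q_0$ only if $\sigma$ does. The linear prevision $P'(Z)=P(Z\circ\varphi)$ satisfies $d_{P'}\ge d_P$ and $d_{P'}(q_0)=d_P(q_0)$. Since $q_0$ is arbitrary, $d_P\in\operatorname{env}\mathcal F(\mathsf p^{k+1})$. Hence
$$\mathcal F(s\mathsf p)\subseteq\mathcal F(s\mathsf i)\subseteq\operatorname{env}\mathcal F(\mathsf p^{k+1})=\mathcal F(\mathsf p^k\mathsf i).$$
Passing to accepted claims gives the inclusion for $s\mathsf p$ and $s\mathsf i$, which completes the induction. Lemma 1.3 gives $\mathcal F(\mathsf p^k\mathsf i)\subseteq\mathcal F(s\mathsf i)$. It also shows that appending letters $\mathsf p$ preserves equality, and that $\mathcal F_N^h=\mathcal F(\mathsf i^h\mathsf p^{N-h})$ increases with $h$. ∎

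From now on, *modeller* means the top agent. The class $\mathcal F_N^N$ contains all models of order $N$, and $\mathcal F_N^{N-1}$ contains those available to a precise modeller.

## 5 Precise Modeller

**Definition 4.** A *translation* of $d\in\mathcal F_N^N$ is a function $b\in\mathcal F_N^{N-1}$ such that $b\le d$, and $b(q)=1$ whenever $d(q)=1$. For $0<t<1$, the *price of precision* is
$$\pi_N(t)=\sup_{d\in\mathcal F_N^N}\ \inf_{b\text{ a translation of }d}\ \sup\{1-b(q):d(q)\ge1-t\}.$$

The function $\pi_N$ is non-decreasing. Translations always exist, because the indicator of $\{d=1\}$ is one. To see this, write $d=d_\tau$ with $\tau\in T_{\mathsf i^N}$, and take a finite $K\subseteq Q_{N-1}$. Let $E$ be the set of types in $T_{\mathsf i^{N-1}}$ that accept every $q\in K$ with $d(q)=1$. Then $E$ has lower probability one, so it is non-empty, and each other claim in $K$ is rejected by some type in $E$. The lower envelope of $E$ therefore accepts exactly $K\cap\{d=1\}$ within $K$. Lemma 1.1 now applies.

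With two states, nothing needs to be lost. The proof is a comonotone coupling, and it uses the level-set decomposition familiar from order polytopes [14].

**Proposition 5.** *If $|\Omega|=2$, then $\mathcal F_N^1=\mathcal F_N^N$ for all $N\ge2$.*

*Proof.* Let $\Omega=\{0,1\}$. Call a claim $(X,\alpha_2,\dots,\alpha_k)$ *rising* if $X(1)\ge X(0)$, and *falling* otherwise. For a function $f$ on $Q_k$, let $f^\flat$ equal $f$ on rising claims and $1-f$ on falling ones. Call a class of functions a *lattice* if its image under $f\mapsto f^\flat$ is closed under pairwise maxima and minima.

We need one observation. Let $K$ be finite, and let $\Lambda\subseteq\{0,1\}^K$ be non-empty and closed under maxima and minima. Then
$$g\in[0,1]^K\text{ lies in the convex hull of }\Lambda\iff I_{\{g>\alpha\}}\in\Lambda\text{ for all }\alpha\in[0,1). \tag{1}$$
Indeed, if $g=\sum_j\lambda_jI_{B_j}$ is a convex combination, then $\{g>\alpha\}$ is the union of the sets $\bigcap_{j\in J}B_j$ over all $J$ with $\sum_{j\in J}\lambda_j>\alpha$. Conversely, $g=\int_0^1I_{\{g>\alpha\}}\,d\alpha$.

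The class $\mathcal A(\mathsf p)$ is a lattice, because the image under $\flat$ of the acceptance indicator of $P$ increases with $P(\{1\})$. If $\mathcal A(\mathsf p^k)$ is a lattice, then so is $\mathcal F(\mathsf p^{k+1})$, by (1) and Lemma 1.1. Then so is $\mathcal A(\mathsf p^{k+1})$, because maxima and minima of lower desirabilities correspond to unions and intersections of accepted claims. So all these classes are lattices.

Now let $k\ge1$ and $f\in\mathcal F_{k+1}^{k+1}$. By Proposition 3, $f=\inf_jf_j$ with $f_j\in\mathcal F(\mathsf p^{k+1})$. This class is a closed lattice, so it contains the functions $g$ and $g'$ defined by $g^\flat=\inf_jf_j^\flat$ and $g'^\flat=\sup_jf_j^\flat$. We have $f=g$ on rising claims, and $f=g'$ on falling ones.

Fix a finite $K\subseteq Q_k$. By (1), for each $\alpha\in[0,1)$ there are $\chi_\alpha,\chi'_\alpha\in\mathcal A(\mathsf p^k)$ such that, on $K$,
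$$\chi_\alpha^\flat=I_{\{g^\flat>\alpha\}}\le I_{\{g'^\flat>\alpha\}}=\chi_\alpha'^\flat .$$
On $K$, the function $\min\{\chi_\alpha,\chi'_\alpha\}$ therefore equals $\chi_\alpha$ on rising claims and $\chi'_\alpha$ on falling ones. Its integral over $\alpha$ is $f$. By Lemma 1.2, it belongs to $\mathcal A(\mathsf p^{k-1}\mathsf i)$. So Lemma 1.1 gives $f\in\mathcal F(\mathsf p^{k-1}\mathsf{ip})=\mathcal F_{k+1}^k$. Appending letters $\mathsf p$ gives $\mathcal F_N^{k+1}=\mathcal F_N^k$ for all $1\le k<N$. ∎

For the rest of this section, let $N=2$, let $|\Omega|=n$ be finite, and put $m=n-1$. Fix $d\in\mathcal F_2^2$. Then $u=1-d$ is the upper probability that the subject does not accept a gamble. It vanishes on non-negative gambles, it equals one on negative constants, and subadditivity gives
$$u\Big(c+\sum_j\lambda_jX_j\Big)\le\sum_ju(X_j)\qquad\text{for }c\ge0,\ \lambda_j>0. \tag{2}$$
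So $C=\{u=0\}$ is a convex cone that contains the non-negative gambles but not $-1$.

**Lemma 6.** *Let $C\subseteq S\subseteq\mathcal L(\Omega)$, and assume $-1\notin\operatorname{cone}S$. Then the indicator of $\operatorname{cone}S$ belongs to $\mathcal F_2^1$. Every $X\in\operatorname{cone}S$ is a non-negative constant plus a positive combination of at most $m$ elements of $S$.*

*Proof.* The set $\operatorname{cone}S$ contains no uniformly negative gamble, since otherwise it would contain $-1$. For finite $K$, consider the cone generated by $K\cap\operatorname{cone}S$ and the indicators of the states. It is closed and included in $\operatorname{cone}S$. So it is coherent, and it meets $K$ in $K\cap\operatorname{cone}S$. Lemma 1.1 gives the first statement.

For the second, let $X$ lie in the cone $E$ generated by finitely many elements of $S$. As $E$ is closed and has no uniformly negative element, there is a largest $c\ge0$ with $X-c\in E$. Write $X-c$ as a possibly empty positive combination of linearly independent generators. If there were $n$ of them, $X-c$ would be interior to $E$, and $c$ would not be largest. ∎

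The first construction below is threshold rounding [11], combined with the argument behind the centrepoint theorem [13]. For $t\ge1/n$ it can incur sure loss. The second construction avoids this by cutting the gambles into two halves.

**Proposition 7.** *Let $|\Omega|=n<\infty$ and $d\in\mathcal F_2^2$.*

1. *There is a translation $b$ of $d$ such that $1-b(X)\le(n-1)(1-d(X))$ whenever $d(X)>1-1/n$. It satisfies $b(X+Y)\ge\min\{b(X),b(Y)\}$ for all $X$ and $Y$.*
2. *For each $t\in[1/n,1/(n-1))$, there is a translation $b$ of $d$ such that $1-b(X)\le(n-1)t$ whenever $d(X)\ge1-t$.*

*Proof.* Write $S_t=\{u\le t\}$.

For $0\le t<1/n$, put $D_t=\operatorname{cone}S_t$. If $-1\in D_t$, then Carathéodory's theorem and (2) give $1\le nt$, which is false. So Lemma 6 applies to each $D_t$, and to their union $D_*$. By Lemma 1.1,
$$b=m\int_0^{1/n}I_{D_t}\,dt+\frac1nI_{D_*}\in\mathcal F_2^1 .$$
For $X\in D_*$, let $\theta(X)=\inf\{t:X\in D_t\}$. Then $b=1-m\theta$ on $D_*$, and $b=0$ elsewhere. Lemma 6 and (2) give $u\le mt$ on $D_t$. Hence $u\le m\theta$ on $D_*$, and $b\le d$. If $u(X)<1/n$, then $X\in D_*$ and $\theta(X)\le u(X)$. This gives the required bound, and also $b=1$ on $C$. The inequality for $X+Y$ holds because the cones $D_t$ are nested.

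Now let $1/n\le t<1/m$, and number the states $\omega_0,\dots,\omega_m$. Let $\Sigma^+$ be the set of non-constant gambles $X$ for which the first non-zero difference $X(\omega_j)-X(\omega_0)$ is positive, and let $\Sigma^-=-\Sigma^+$. These two sets partition the non-constant gambles. Each is closed under positive combinations and under adding constants. Put
$$S^\pm=C\cup(S_t\cap\Sigma^\pm),\qquad D^\pm=\operatorname{cone}S^\pm .$$
The constants in $S_t$ are non-negative and so lie in $C$. Thus $S_t=S^+\cup S^-$.

Suppose $-1\in D^+$. Then $-1$ is a positive combination of at most $n$ elements of $S^+$. They cannot all lie in $\Sigma^+$, so one of them lies in $C$. Now (2) gives $1\le mt$, which is false. The same holds for $D^-$. Put $\gamma=1-mt$, so that $0<\gamma\le1/n\le1/2$. By Lemma 6,
$$b=\gamma I_{D^+}+\gamma I_{D^-}+(1-2\gamma)I_C\in\mathcal F_2^1 .$$
Clearly $b=1$ on $C$, and $b\ge1-mt$ on $S_t$.

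It remains to check that $b(X)\le d(X)$ for $X\notin C$. If $X$ lies in neither $D^+$ nor $D^-$, then $b(X)=0$. If it lies in exactly one, then $u(X)\le mt$ by Lemma 6 and (2), so $b(X)=\gamma\le d(X)$. Suppose it lies in both. By symmetry we may assume $X\notin\Sigma^+$. Represent $X$ as in Lemma 6 by at most $m$ elements of $S^+$. There is at least one, as $X\notin C$, and they cannot all lie in $\Sigma^+$. So one of them lies in $C$, and $u(X)\le(m-1)t$. Since $(m+1)t\ge1$,
$$b(X)=2-2mt\le1-(m-1)t\le d(X). \qquad ∎$$

## 6 Claims That a Precise Modeller Cannot Separate

The lower bounds use two families of claims. An imprecise modeller gives high values to the first and low values to the second. A precise modeller cannot do so, even on average.

For order two, the gambles come from a geometrically stretched grid, a device taken from Bukh, Matoušek and Nivasch [3]. Sorting points by their largest coordinate ratio is an idea from tropical convexity [8], and a planar version is used in [17]. The second statement below is a one-sided approximation property in the sense of [4].

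**Lemma 8.** *Let $m\ge2$, $|\Omega|\ge m+1$ and $\Gamma=\{1,\dots,L\}^m$. There are gambles $X_a,Y_a$ and linear previsions $P_0,P_{a,k}$, for $a\in\Gamma$ and $1\le k\le m$, with the following properties.*

1. *$P_0$ accepts all these gambles. No $P_{a,k}$ accepts $Y_a$. For all $a,c\in\Gamma$, at most one of $P_{a,1},\dots,P_{a,m}$ fails to accept $X_c$.*
2. *Every coherent set of almost desirable gambles $D$ satisfies*
$$|\{a:X_a\in D\}|\le|\{a:Y_a\in D\}|+mL^{m-1}.$$

*Proof.* Choose distinct states $\omega_0,\dots,\omega_m$. Identify $z\in\mathbb R^m$ with the gamble that equals $z_j$ at $\omega_j$ for $j\ge1$, equals $-\sum_jz_j$ at $\omega_0$, and vanishes elsewhere. Let $P_0$ be uniform on these states, so that $P_0(z)=0$.

Every linear functional $\ell(z)=\sum_j\ell_jz_j$ is a positive multiple of the restriction of a linear prevision. Indeed, put $c_0=-\sum_j\ell_j/(m+1)$ and $c_j=c_0+\ell_j$. For small $\eta>0$, the masses $1/(m+1)+\eta c_j$ define a linear prevision with values $\eta\ell(z)$.

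Define the gambles by their coordinates
$$X_{a,j}=m^{ma_j},\qquad Y_{a,j}=m^{ma_j+j-1},\qquad 1\le j\le m,$$
and let $P_{a,k}$ correspond to the functional
$$\ell_{a,k}(z)=-\frac{z_k}{Y_{a,k}}+\frac1m\sum_{j\ne k}\frac{z_j}{Y_{a,j}} .$$
Then $\ell_{a,k}(Y_a)=-1/m<0$. For fixed $a$ and $c$, consider the ratios
$$X_{c,j}/Y_{a,j}=m^{m(c_j-a_j)-(j-1)},\qquad 1\le j\le m .$$
Their exponents are distinct modulo $m$, so the largest ratio is at least $m$ times any other. Hence $\ell_{a,k}(X_c)\ge0$ unless the largest ratio has index $k$. This proves the first statement.

Let $B=\{a:X_a\in D\}$, and let $e_k$ be the $k$-th unit vector. On each grid line parallel to $e_k$, only one point of $B$ can be last. So all but at most $mL^{m-1}$ points $a\in B$ have, for every $k$, a point $c^k=a+r_ke_k\in B$ with $r_k\ge1$. We show that $Y_a\in D$ for every such $a$.

For $c=c^k$, the exponent of the $k$-th ratio is at least one, and the other exponents are at most zero. Dividing the ratios by the $k$-th one gives a vector $v^k$ with $v^k_k=1$ and $0<v^k_j\le1/m$ for $j\ne k$. The map
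$$(\lambda_j)_j\mapsto\Big(1-\sum_{k\ne j}\lambda_kv^k_j\Big)_j$$
is a contraction of $[0,1]^m$ into itself for the maximum norm. Its fixed point satisfies $\sum_k\lambda_kv^k=(1,\dots,1)$. So $Y_a$ is a non-negative combination of the $X_{c^k}$, and it lies in $D$. ∎

Proposition 7 rests on the fact that an implication between gambles needs at most $n-1$ uncertain premises. One order higher, three states suffice to reproduce all implications of the form $B\subseteq A_1\cup\dots\cup A_k$ between finite sets.

**Lemma 9.** *Let $|\Omega|\ge3$, and let $\mathcal S$ be a non-empty family of non-empty subsets of a finite set $J$. There are claims $q_A\in Q_2$ for $A\in\mathcal S$, a finite set $R\subseteq Q_2$, and types $\mu_\circ$ and $\mu_j$, $j\in J$, in $T_{\mathsf{pp}}$, with the following properties.*

1. *All these types accept $R$. The type $\mu_\circ$ accepts every $q_A$, and $\mu_j$ accepts $q_A$ if and only if $j\notin A$.*
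2. *If $B,A_1,\dots,A_k\in\mathcal S$ and $B\subseteq A_1\cup\dots\cup A_k$, then $R\cup\{q_{A_1},\dots,q_{A_k}\}$ entails $q_B$.*

*Proof.* Partition $\Omega$ into three non-empty sets $\Omega_0,\Omega_1,\Omega_2$. The map $P\mapsto(x,y)=(P(\Omega_1),P(\Omega_2))$ takes the linear previsions onto a triangle $\Delta$. A type in $T_{\mathsf{pp}}$ induces a finitely additive probability on $\Delta$, and every finitely supported probability on $\Delta$ arises in this way. Every affine function of $(x,y)$ has the form $P(X)$. So for each closed half-plane $H$ there is a claim $(H,\alpha)$ that such a type accepts exactly when it gives $H$ mass at least $\alpha$.

*The sites.* Choose distinct vertical lines $\ell_A$, $A\in\mathcal S$, through the interior of $\Delta$. On $\ell_A$, choose interior points $z_{A,j}$ for $j\in A$, with all these points at different heights. Then choose interior points $z_j$, $j\in J$, one at a time. Each must avoid the lines $\ell_A$, the horizontal lines through earlier points, and the lines through two earlier points. Call all these points *sites*, and let $M$ be their number.

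The sites have different heights. The line $\ell_A$ contains only the sites $z_{A,j}$. The line $\ell_{A,j}$ through $z_j$ and $z_{A,j}$ is not horizontal, and it contains no other site.

Let $I_z$ be the horizontal segment with centre $z$ and half-length $\delta$. Take $\delta>0$ so small that, for every site $z$, the segment $I_z$ lies in $\Delta$ and misses each line $\ell_A$ or $\ell_{A,j}$ that does not contain $z$. We require this even after such a line is shifted horizontally by at most $\delta$.

*The types and the claims.* Each type puts mass $1/M$ at one end of every segment. The type $\mu_\circ$ uses the left end at the sites $z_j$, and the right end at the sites $z_{A,j}$. The type $\mu_j$ is obtained from it by switching ends at $z_j$, and at all $z_{A,j}$ with $j\in A$.

Let $H_A$ be the closed half-plane to the right of $\ell_A$, and put $q_A=(H_A,\mu_\circ(H_A))$. The mass $\mu_j(H_A)$ is smaller than $\mu_\circ(H_A)$ by $1/M$ if $j\in A$, and equal to it otherwise.

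Let $g(x,y)=y+\eta x$, where $\eta>0$ is smaller than every difference in height between sites. Since $0\le x\le1$ on $\Delta$, the function $g$ orders points of $\Delta$ at the heights of different sites in the same way as $y$ does. Let $R$ consist of the claims $(H,\mu_\circ(H))$ for the following closed half-planes $H$:

- (a) both sides of the horizontal line through each site;
- (b) for each site $z$, the half-planes $\{g\ge\min_{I_z}g\}$ and $\{g\le\max_{I_z}g\}$;
- (c) for each $\ell_{A,j}$, the right side of its shift by $\delta/2$ to the right, and the left side of its shift by $\delta/2$ to the left.

A half-plane in (a) or (b) includes or misses each segment entirely. One in (c) splits only the segments at $z_j$ and $z_{A,j}$, whose masses are at opposite ends for every one of our types. So each of these half-planes has the same mass under all our types. This proves the first statement.

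*The entailment.* Let $\mu\in T_{\mathsf{pp}}$ accept $R$, and list the heights of the sites as $y_1<\dots<y_M$. By (a), the set $\{y\le y_k\}$ has mass at least $k/M$, and $\{y\ge y_k\}$ has mass at least $(M-k+1)/M$, for every $k$. So each line $\{y=y_k\}$ has mass exactly $1/M$. By (b), this mass lies on the corresponding segment.

Let $w(z)\in[0,1]$ be $M$ times the mass of the closed right half of $I_z$. The two half-planes in (c) for a given $\ell_{A,j}$ are disjoint, and their required masses add up to one. So both have exactly the required mass, and the open strip between them has mass zero. It follows that
$$w(z_j)+w(z_{A,j})=1 .$$
Now $\mu$ accepts $q_A$ if and only if $w(z_{A,j})=1$ for all $j\in A$, that is, if and only if $w(z_j)=0$ for all $j\in A$. The implication in the second statement therefore holds for every type in $T_{\mathsf{pp}}$. By Proposition 3, the set of claims accepted by any other type of order two is an intersection of sets accepted by such types. So the implication holds for it too. ∎

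I write $\operatorname{av}_{\mathcal X}f$ for the average of $f$ over a finite indexed family of claims $\mathcal X$. In case (b) below, the envelope over disjoint blocks is a standard example in the approximation of set functions; see for instance [2].

**Proposition 10.** *Let $m\ge2$ be an integer, $0<t\le1/m$ and $\varepsilon>0$. Assume that either (a) $N=2$ and $|\Omega|\ge m+1$, or (b) $N\ge3$ and $|\Omega|\ge3$. Then there are $d\in\mathcal F_N^N$, finite non-empty families $\mathcal X$ and $\mathcal Y$ in $Q_{N-1}$, and a finite set $R\subseteq Q_{N-1}$, empty in case (a), such that*
$$d\ge1-t\text{ on }\mathcal X,\qquad d=1-mt\text{ on }\mathcal Y,\qquad d=1\text{ on }R,$$
*while every $b\in\mathcal F_N^{N-1}$ that equals one on $R$ satisfies*
$$\operatorname{av}_{\mathcal X}b\le\operatorname{av}_{\mathcal Y}b+\varepsilon. \tag{3}$$

*Proof.* On the finitely many claims involved, $b$ is a convex combination of acceptance indicators of types of order $N-1$. Those with positive weight accept $R$. So it suffices to prove (3) for the indicator of one such type.

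(a) Apply Lemma 8 with $L\ge m/\varepsilon$, and let $\mathcal X=(X_a)$ and $\mathcal Y=(Y_a)$. Let $d$ be the lower desirability function of the lower envelope of the linear previsions
$$(1-mt)\,\delta_{P_0}+t\sum_{k=1}^m\delta_{P_{a,k}},\qquad a\in\Gamma .$$
The first statement of the lemma gives the values of $d$. The second, divided by $L^m$, gives (3).

(b) Choose $r$ with $(1-1/m)^r\le\varepsilon$. Let $J$ be the union of $r$ disjoint *blocks* of $m$ elements each. A *transversal* is a set with exactly one element in each block. Apply Lemma 9 to the family of all blocks and transversals, and lift its claims and types to order $N-1$. By Lemma 2, both statements of Lemma 9 remain true.

Let $\mathcal X$ consist of the claims $q_A^*$ for transversals $A$, and $\mathcal Y$ of the claims $q_B^*$ for blocks $B$. Let $R$ be the lifted set from the lemma. Let $d$ be the lower desirability function of the lower envelope, over all blocks $B$, of
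$$(1-mt)\,\delta_{\mu_\circ^*}+t\sum_{j\in B}\delta_{\mu_j^*}.$$
Then $d=1-t$ on $\mathcal X$, $d=1-mt$ on $\mathcal Y$, and $d=1$ on $R$.

Consider a type that accepts $R$. Let $U$ be the union of the transversals whose claims it accepts, and let $k$ be the number of blocks not included in $U$. The type accepts at most a fraction $(1-1/m)^k$ of $\mathcal X$. By entailment, it accepts at least a fraction $1-k/r$ of $\mathcal Y$. The difference $(1-1/m)^k-1+k/r$ is convex in $k$. It equals zero at $k=0$, and is at most $\varepsilon$ at $k=r$. This proves (3). ∎

## 7 The Limits of Precision–Imprecision Equivalence

**Theorem 11 (Classification).** *Let $N\ge2$. The class of lower desirability functions of a pattern of order $N$ depends only on the rank of the pattern. If $|\Omega|\ge3$, then*
$$\mathcal F_N^0\subsetneq\mathcal F_N^1\subsetneq\dots\subsetneq\mathcal F_N^N .$$
*If $|\Omega|=2$, then $\mathcal F_N^0\subsetneq\mathcal F_N^1=\dots=\mathcal F_N^N$.*

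*Proof.* By Propositions 3 and 5, only the strict inclusions remain to be proved.

Let $X$ take both positive and negative values. Every $f\in\mathcal F_2^0$ satisfies $f(X)+f(-X)\ge1$. For the point mass on the vacuous lower prevision $Z\mapsto\inf Z$, this sum is zero. So $\mathcal F_2^0\ne\mathcal F_2^1$.

Let $|\Omega|\ge3$ and $h\ge1$. Apply Proposition 10 at order $h+1$, with $m=2$, $t=1/2$ and $\varepsilon=1/4$. The resulting $d$ equals one on $R$ and violates (3). So $\mathcal F_{h+1}^h\ne\mathcal F_{h+1}^{h+1}$.

It now suffices to show that, for $k\ge2$ and $h<k$, a difference between $\mathcal F_k^h$ and $\mathcal F_k^{h+1}$ persists at order $k+1$. Let $\tau$ be a type of order $k$ and rank $h+1$ with $d_\tau\notin\mathcal F_k^h$. The lower desirability function of $\delta_\tau$ is the acceptance indicator $\chi$ of $\tau$, and it lies in $\mathcal F_{k+1}^{h+1}$.

Suppose that $\chi\in\mathcal F_{k+1}^h$. A zero-one vector can be a convex combination of zero-one vectors only if it equals one of them. So by Lemma 1.1, on each finite subset of $Q_k$, the type $\tau$ accepts the same claims as some type $\sigma$ of order $k$ and rank $h$.

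Take a finite $K\subseteq Q_{k-1}$ and $\varepsilon>0$. Apply this to the claims $(q,d_\tau(q))$ and $(q,d_\tau(q)+\varepsilon)$ for $q\in K$, omitting any whose rate exceeds one. We obtain $d_\tau\le d_\sigma<d_\tau+\varepsilon$ on $K$. Thus $d_\tau$ lies in the closure of $\mathcal F_k^h$. But this class is closed by Lemma 1.1, since $h<k$. This is a contradiction. ∎

**Theorem 12 (Price of Precision).** *Let $N\ge2$ and $0<t<1$. Then*
$$\pi_N(t)=\begin{cases}t&\text{if }|\Omega|=2,\\[2pt] \min\{1,(n-1)t\}&\text{if }N=2\text{ and }|\Omega|=n<\infty,\\[2pt] 1&\text{in all other cases.}\end{cases}$$

*Proof.* Let $|\Omega|=2$. By Proposition 5, every $d$ is a translation of itself, so $\pi_N(t)\le t$. For the converse, take two all-precise types of order $N-1$, one accepting and one rejecting some claim $q$; they exist by Lemma 2. Mixing their point masses gives a $d$ with $d(q)=1-t$. Every translation then has $1-b(q)\ge t$.

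Next, suppose that an integer $m\ge2$ satisfies assumption (a) or (b) of Proposition 10, and let $t\le1/m$. Every translation $b$ of the function $d$ found there equals one on $R$, and is at most $1-mt$ on $\mathcal Y$. By (3), some $q\in\mathcal X$ has $b(q)\le1-mt+\varepsilon$, while $d(q)\ge1-t$. Since $\varepsilon$ is arbitrary, $\pi_N(t)\ge mt$. As $\pi_N$ is non-decreasing,
$$\pi_N(t)\ge\min\{1,mt\}\qquad\text{for all }0<t<1. \tag{4}$$

If $N=2$ and $3\le n<\infty$, take $m=n-1$ in (4). The matching upper bound is Proposition 7.1 for $t<1/n$, and Proposition 7.2 for $1/n\le t<1/(n-1)$. It is trivial for larger $t$. In the remaining cases, (4) holds for every $m\ge2$, so $\pi_N(t)=1$. ∎

## 8 Examples

The first example is a small test for second-order imprecision.

**Example 13.** On three states, consider the gambles $X_k=(2k-5,\,7-2k,\,-4)$ for $k=1,\dots,5$. They lie on a line, so the indices accepted by a coherent subject form an interval. Every precise modeller therefore satisfies
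$$b(X_1)-b(X_2)+b(X_3)-b(X_4)+b(X_5)\le1,$$
however imprecise her subject may be.

The mass functions $(1,0,0)$, $(0,\frac12,\frac12)$, $(0,1,0)$ and $(\frac12,0,\frac12)$ accept the indices $\{3,4,5\}$, $\{1\}$, $\{1,2,3\}$ and $\{5\}$, respectively. Take two priors, one uniform on the first two mass functions and one uniform on the last two. Their lower envelope has lower desirabilities $(\frac12,0,\frac12,0,\frac12)$, with alternating sum $3/2$. None of the twenty expectations involved is zero, so the test works equally well for strict desirability.

For $N=2$, the lower bound does not depend on the two requirements in Definition 4.

**Example 14.** Let $3\le|\Omega|=n<\infty$, and take $d$ from Proposition 10(a) with $m=n-1$ and $t=1/m$. The averages of $d$ over $\mathcal X$ and $\mathcal Y$ differ by at least $1-1/m$. So by (3), *every* $b\in\mathcal F_2^1$ satisfies
$$\sup_X|b(X)-d(X)|\ge\frac{n-2}{2(n-1)}-\frac\varepsilon2 .$$
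For large $n$, this is almost the worst possible. For any $d\in\mathcal F_2^2$, choose $f\in\mathcal F_2^0$ with $f\ge d$, and average it with the indicator of the non-negative gambles. The result lies in $\mathcal F_2^1$ and is within $1/2$ of $d$.

The same function has consequences for *upper* desirability, the modeller's upper probability that a gamble is accepted, whose study is proposed in [5].

**Example 15.** Consider any coherent modeller whose lower desirability function is the $d$ of Example 14, and let $\overline d$ be her upper desirability function. A linear prevision that dominates her lower prevision gives some $b\in\mathcal F_2^1$ with $d\le b\le\overline d$. By (3), there is a gamble $Y$ with
$$d(Y)=0\qquad\text{and}\qquad\overline d(Y)\ge1-\frac1{n-1}-\varepsilon .$$
For large $n$, her lower desirabilities alone force her to be almost completely ignorant about whether $Y$ is accepted.

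## 9 Conclusion

For lower desirability, the precision of a level is irrelevant as long as some higher level is imprecise. The highest imprecise level is different. With at least three states it cannot in general be lowered, and Theorem 12 gives the exact worst-case cost of making the top level precise.

Three limitations should be noted. First, the results concern bets on single claims. If combinations are also assessed, even the upward move fails, since a precise subject always accepts $X$ or $-X$ and an imprecise one need not. Secondly, the lower bound for $N\ge3$ uses the requirement that a translation keeps certainties, and I have not determined the price without it. Thirdly, for $N=2$ one translation attains the bound for all $t<1/n$ at once, but the translation used for $1/n\le t<1/(n-1)$ depends on $t$. For $n\ge3$, I do not know whether a single translation can always serve for every $t$.
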